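# From Horizon to Rank: Off-Policy Evaluation and Policy Gradient with a Realizable Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling and its doubly robust refinement can have variance exponential in the horizon. The policy gradient estimators obtained by differentiating them can have variance linear in the horizon, even with exact side information. We show that in time-homogeneous MDPs the horizon can be replaced by the rank $d$ of the transition kernel. If the action probabilities of two policies agree within a factor $e^{\kappa}$, then their occupancy measures agree within a factor $e^{10d\kappa}$. Given $n$ episodes and a class $\mathcal F$ containing the value function, one critic-selection rule achieves squared error $\tilde O(e^{O(d\kappa)}\log|\mathcal F|/n)$ for off-policy evaluation and $\tilde O(d^2\log|\mathcal F|/n)$ for policy gradient. Neither bound depends on the horizon or on the number of states, even logarithmically. The rule needs no features, Bellman completeness, density-ratio class or assumption on state coverage. Lower bounds show that the factors $e^{\Theta(d\kappa)}$ and $d^2$ are necessary.

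## 1 Introduction

Off-policy evaluation (OPE) estimates the return of one policy from episodes generated by another. Policy gradient (PG) estimation asks how the return responds to an infinitesimal change of the data-generating policy. Huang and Jiang (2020) showed that the standard unbiased PG estimators are derivatives of importance sampling (IS) estimators for OPE. Differentiating the doubly robust (DR) estimator gives DR-PG, which attains the Cramér–Rao bound on tree-structured MDPs when its side information is exact.

This correspondence also passes on the curse of horizon. With values normalized to $[0,1]$ and episodes of expected length $H$, the variance of DR can be exponential in $H$, and that of DR-PG can be linear in $H$. No choice of side information prevents this (Proposition 1). Trusting a learned value function avoids long products of importance weights, but its errors can accumulate over the $H$ steps. This leads to our question: *can side information about the value function remove the horizon from OPE and PG in large state spaces?*

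**Summary of the Paper.** We show that it can whenever the transition kernel is time-homogeneous and has low rank $d$. The factorization of the kernel need not be known or learnable.

The starting point is a structural inequality: the value function moves by a total of only $O(d)\,J(\pi)$ in expectation along an episode of any length, where $J(\pi)$ is the expected return. This bounds the policy gradient. We then run the correspondence of Huang and Jiang backwards, and integrate the gradient bound into a coverage guarantee for OPE (Theorem 5).

The same inequality applies to the difference of two candidate value functions. A candidate that passes certain one-dimensional tests is therefore accurate in total variation along the observed episodes. This gives our main result (Theorem 6), whose dependence on $d$ we show to be necessary (Theorem 9). Table 1 compares it with earlier results.

| Method | Information and assumptions | OPE | PG |
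|---|---|---|---|
| DR and DR-PG (Proposition 1) | exact side information, rank 2 | $e^{\Omega(\kappa^2H)}/n$ for small $\kappa$ | $\Omega(H/n)$ |
| Kallus and Uehara (2020) | bounded state ratios, four nuisance functions | | $O(H^2/n)$, asymptotically |
| Ni et al. (2022) | known features, completeness | | $\mathrm{poly}(H)/n$ |
| Sekhari et al. (2021) | rank $d$, uniform behavior policy | $(H\lvert\mathcal A\rvert)^{O(d)}/n$ | |
| **Theorem 6** | rank $d$, realizable value function | $e^{O(d\kappa)}\log\lvert\mathcal F\rvert/n$ | $d^2\log\lvert\mathcal F\rvert/n$ |
| **Theorem 9** (any estimator) | rank $d$, $\lvert\mathcal F\rvert\le2$ | $\min\{1,e^{\Omega(d\kappa)}/n\}$ | $\Omega(d^2/n)$ |

*Table 1. Squared errors for values in $[0,1]$ and bounded scores, omitting other logarithms. The three cited results are stated for a fixed horizon, and ours for discounted or terminating problems.*

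## 2 Related Work

DR estimators for sequential OPE are due to Jiang and Li (2016) and Thomas and Brunskill (2016). DR-PG generalizes the trajectory-wise control variates of Cheng et al. (2019). Marginalized IS (Liu et al., 2018; Xie et al., 2019) avoids products of weights when the ratio of state distributions is assumed bounded. Kallus and Uehara (2020) and Ni et al. (2022) give asymptotically efficient PG estimators, with worst-case bounds polynomial in the horizon.

Our selection rule borrows the pairwise tournament of Xie and Jiang (2021), which is related to Scheffé tournaments (Devroye and Lugosi, 2001). Their guarantee needs only realizability from the function class, but it assumes a strong form of coverage and is polynomial in the horizon. Sign-weighted Bellman errors are used for model selection by Liu et al. (2025). Realizability and ordinary concentrability do not suffice in general (Foster et al., 2022), even with trajectory data (Jia et al., 2024).

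Horizon-free learning was raised by Jiang and Agarwal (2018). Nearly horizon-free results exist for tabular offline RL under a coverage assumption (Ren et al., 2021), and for online linear MDPs with known features (Zhang et al., 2024). The latter bounds the variation of $V_h^*$ in the index $h$, which differs from the variation along an episode studied here. Sekhari et al. (2021) evaluate policies in rank-$d$ MDPs without a function class, at cost $H^{O(d)}$.

With the number of states in place of the rank, the analogue of Theorem 5 is a classical perturbation bound for Markov chains (O'Cinneide, 1993; see also Solan and Vieille, 2003). To our knowledge, the version with the rank is new.

## 3 Preliminaries

### 3.1 Markov Decision Processes (MDPs)

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a start state $s_0$, and a terminal state $\bot$. No bound depends on $|\mathcal S|$ or $|\mathcal A|$. Action $a_t$ in state $s_t$ produces a reward $r_t\sim R(s_t,a_t)$ in $[0,1]$ and a next state $s_{t+1}\sim P(\cdot|s_t,a_t)$. An episode ends at the random step $T$ with $s_{T+1}=\bot$.

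All policies are stationary and terminate almost surely from every state. Thus $T$ has exponential tails, and all sums below are integrable. Write
$$V^\pi(s)=\mathbb E_s\sum_{t=0}^Tr_t,\qquad J(\pi)=V^\pi(s_0),\qquad H=\max_s\mathbb E_s[T+1].$$
The occupancy $\mu^\pi(s,a)$ is the expected number of visits to $(s,a)$ in an episode.

**Assumption A.** The matrix $P$, with rows indexed by $\mathcal S\times\mathcal A$ and columns by $\mathcal S\cup\{\bot\}$, has rank at most $d$.

This covers linear and block MDPs and places no structure on the rewards. A discounted problem is included by terminating with probability $1-\gamma$ after each step and multiplying rewards by $1-\gamma$. This gives $H=1/(1-\gamma)$ and values in $[0,1]$, and does not increase the rank. Assumption A is in force unless stated otherwise.

### 3.2 Off-Policy Evaluation and Importance Sampling

We observe $n$ independent episodes from a known policy $\pi$ and want $J(\pi')$, where
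$$e^{-\kappa}\pi(a|s)\le\pi'(a|s)\le e^{\kappa}\pi(a|s)\qquad\text{for all }s,a.\tag{1}$$
This condition can be checked without knowing the MDP. Let $\rho_t=\pi'(a_t|s_t)/\pi(a_t|s_t)$ and $\rho_{[0:t]}=\rho_0\cdots\rho_t$. Given side information $\tilde Q$, with $\tilde V(s)=\mathbb E_{a\sim\pi'(s)}\tilde Q(s,a)$, the DR estimator is
$$\tilde V(s_0)+\sum_{t=0}^T\rho_{[0:t]}\big(r_t+\tilde V(s_{t+1})-\tilde Q(s_t,a_t)\big).$$

### 3.3 Policy Gradient

For PG the data come from $\pi=\pi_\theta$, a member of a differentiable family with positive action probabilities. The score $\psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$ has Euclidean norm at most $G$. The policy gradient theorem (Sutton et al., 2000) gives
$$\nabla J(\pi_\theta)=\mathbb E\sum_{t=0}^T\psi_t\big(r_t+V^{\pi_\theta}(s_{t+1})-V^{\pi_\theta}(s_t)\big).\tag{2}$$
DR-PG is the derivative of DR in the target policy at $\pi'=\pi_\theta$, where $\tilde Q$ may depend on the target.

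**Proposition 1.** *For every $H\ge2$ there is a rank-2 MDP of horizon $H$ and total reward at most 1 with the following property. Let $\pi_\theta(a|s)=(1+a\theta)/2$ for $a=\pm1$, and draw one episode from $\pi_0$. For any side information, DR-PG has variance at least $H/4$, and DR for the target $\pi_\theta$ has variance at least $(1+\theta^2)^H/4$.*

*Proof.* Whatever the action, the start state moves to a final state with probability $1/(H-1)$ and otherwise repeats. The final state pays a Bernoulli$(1/2)$ reward and terminates. Given the states and actions, both estimators are affine in this reward, with coefficients $\sum_ta_t$ and $\rho_{[0:T]}$ respectively. These coefficients have second moments $H$ and $\mathbb E(1+\theta^2)^{T+1}\ge(1+\theta^2)^H$. The law of total variance finishes the proof. ∎

### 3.4 Further Notations

Functions on $\mathcal S$ are extended by zero at $\bot$. We write $u_t=u(s_t)$, $\Delta u_t=u_{t+1}-u_t$ and $\delta^u_t=r_t+\Delta u_t$. Sums over $t$ run over one episode, and $\hat{\mathbb E}$ averages over the $n$ episodes. The threshold sign $\sigma_y(x)$ is $1$ if $x>y$ and $-1$ otherwise. The letters $C,c$ denote absolute positive constants.

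Let $\mathcal P$ be the convex hull of the rows of $P$. When a function $u$ is under discussion and $p\in\mathcal P$, we write $Y=u(s')$ with $s'\sim p$.

## 4 Warm-up: Deriving Coverage from PG

This section involves no data. We first show that a rank-$d$ kernel can concentrate a real-valued function of the next state near at most $d$ levels.

**Lemma 2.** *For every $u:\mathcal S\cup\{\bot\}\to\mathbb R$ there is a nonempty set $Z$ of at most $d$ real numbers such that*
$$\mathbb E_p|Y-m|\ge\operatorname{dist}(m,Z)\qquad\text{for all }p\in\mathcal P,\ m\in\mathbb R.$$

*Proof.* Let $\varphi(m)$ be the minimum of $\mathbb E_p|Y-m|$ over the rows $p$, and let $I_m=[m-\varphi(m),m+\varphi(m)]$. We need at most $d$ points that meet every $I_m$.

Suppose $I_{m_1},\dots,I_{m_{d+1}}$ are disjoint. Choose radii $b_i>\varphi(m_i)$ that keep the intervals disjoint, and set $w_i(x)=(b_i-|x-m_i|)_+$. The $d+1$ vectors $P(w_i\circ u)$ are linearly dependent. Hence some nontrivial combination $w=\sum_ic_iw_i$ has $\mathbb E_pw(Y)=0$ for every row $p$. After relabeling and rescaling, $c_1=1=\max_i|c_i|$. Then $w$ is 1-Lipschitz and $w(m_1)=b_1$. The row attaining $\varphi(m_1)$ has $\mathbb E_pw(Y)\ge b_1-\varphi(m_1)>0$, a contradiction.

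We finish with the standard greedy argument for piercing intervals. All right endpoints are at least $\min u$. Put $z_0=-\infty$. While some interval has left endpoint above $z_{j-1}$, let $z_j$ be the infimum of the right endpoints of such intervals. Every interval with left endpoint in $(z_{j-1},z_j]$ contains $z_j$. If an interval had left endpoint above $z_d$, the definitions of $z_d,\dots,z_1$ would in turn supply $d$ more intervals, each strictly to the left of the previous one. This is impossible, so at most $d$ points are chosen. ∎

These levels define a convex potential that pays for the first absolute moment of a step.

**Lemma 3.** *Let $u:\mathcal S\cup\{\bot\}\to\mathbb R$ and $I=[\min u,\max u]$. There are a convex $(3d+2)$-Lipschitz function $\Psi$ on $\mathbb R$, a sum $h$ of at most $3d+1$ threshold signs, and a function $B$ with $|B(x,x')|\le3|x'-x|$, such that for all $x,x'\in I$ and $p\in\mathcal P$,*
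$$\mathbb E_p|Y-x|\le\mathbb E_pB(x,Y),\tag{3}$$
$$B(x,x')\le\Psi(x')-\Psi(x)-h(x)(x'-x).\tag{4}$$

*Proof.* Write $Z=\{z_1<\dots<z_k\}$. Add points $z_0<z_1$ and $z_{k+1}>z_k$ with $I\subset(z_0,z_{k+1})$, and let $m_j=(z_j+z_{j+1})/2$. For $x\in(z_j,z_{j+1}]$, put $m=m_j$, and put $z=z_j$ if $x\le m_j$ and $z=z_{j+1}$ otherwise. Define
$$B(x,x')=|x'-z|-|x-z|+2\big(|x'-m|-|x-m|\big).$$
Lemma 2 gives $\mathbb E_p|Y-m|\ge|x-z|+|x-m|$. Therefore
$$\mathbb E_pB(x,Y)\ge\mathbb E_p|Y-z|+|x-z|\ge\mathbb E_p|Y-x|,$$
which is (3).

For (4), let $\ell_y=|x'-y|-|x-y|-\sigma_y(x)(x'-x)\ge0$. This is the local-time increment in the discrete Tanaka formula. We have
$$B(x,x')=\ell_z+2\ell_m+\big(\sigma_z(x)+2\sigma_m(x)\big)(x'-x).$$
The coefficient of $x'-x$ is $-1$ on each $(z_j,m_j]$ and $+1$ on each $(m_j,z_{j+1}]$. It therefore equals $\sum_{j=0}^k\sigma_{m_j}(x)-\sum_{j=1}^k\sigma_{z_j}(x)$. Since $\ell_{z_0}=\ell_{z_{k+1}}=0$, we also have $\ell_z+2\ell_m\le\sum_{j=1}^k\ell_{z_j}+2\sum_{j=0}^k\ell_{m_j}$. This gives (4) with
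$$\Psi(x)=\sum_{j=1}^k|x-z_j|+2\sum_{j=0}^k|x-m_j|,\qquad h=2\sum_{j=1}^k\sigma_{z_j}+\sum_{j=0}^k\sigma_{m_j}.\qquad∎$$

**Theorem 4 (Variation inequality).** *For every policy $\pi$, start state and $u:\mathcal S\to\mathbb R$,*
$$\mathbb E\sum_t|\Delta u_t|\le(6d+3)\,\sup_y\Big|\mathbb E\sum_t\sigma_y(u_t)\Delta u_t\Big|.$$
*In particular, $V=V^\pi$ satisfies $\mathbb E\sum_t|\delta^V_t|\le10d\,J(\pi)$.*

*Proof.* Summing (4) along an episode gives
$$\sum_tB(u_t,u_{t+1})\le(3d+2)|u_0|-\sum_th(u_t)\Delta u_t.\tag{5}$$
For $y$ below the range of $u$, we have $\sum_t\sigma_y(u_t)\Delta u_t=-u_0$. Thus $|u_0|$ is at most the supremum in the statement. Taking expectations in (5) and using (3) proves the first claim.

For $u=V$, the Bellman equation gives $\mathbb E[\Delta V_t|s_t]=-\mathbb E[r_t|s_t]$. The supremum is then at most $J(\pi)$, so $\mathbb E\sum_t|\delta_t^V|\le(6d+4)J(\pi)$. ∎

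By (2), $\|\nabla J\|\le10dG\,J$. This bound is relative to $J$ and holds for every nonnegative reward, so it can be integrated.

**Theorem 5 (Action ratios control state ratios).** *Under (1), for all $s,a$ and every start state,*
$$e^{-10d\kappa}\mu^\pi(s,a)\le\mu^{\pi'}(s,a)\le e^{10d\kappa}\mu^\pi(s,a).$$

*Proof.* On the common support of the two policies, let $l=\log(\pi'/\pi)$ and define
$$\pi^{(\lambda)}(a|s)\propto\pi(a|s)e^{\lambda l(s,a)},\qquad0\le\lambda\le1.\tag{6}$$
Take the reward to be the indicator of the given pair, so that $J(\lambda):=J(\pi^{(\lambda)})$ is its occupancy. The score of (6) is $l$ minus a function of the state, and that function contributes zero to (2). Theorem 4 now gives $|J'(\lambda)|\le10d\kappa J(\lambda)$. Grönwall's inequality completes the proof. ∎

## 5 Horizon-Free OPE and PG from a Realizable Critic

Coverage alone does not identify the value function, and Theorem 4 concerns expectations that we cannot observe. We now turn both into finite-sample guarantees.

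### 5.1 Derivation of the Estimators

Let $V=V^{\pi'}$, with $\pi'=\pi=\pi_\theta$ in the PG problem. Assume $V\le1$. The side information is a finite class $\mathcal F$ of functions $\mathcal S\to[0,1]$.

Theorem 4 suggests testing a candidate $f$ against threshold signs of $f-V$. Since $V$ is unknown, we try each member of $\mathcal F$ in its place:
$$\mathcal E(f)=\max_{g\in\mathcal F}\,\sup_{y\in\mathbb R}\Big|\hat{\mathbb E}\sum_t\sigma_y(f_t-g_t)\,\rho_t\,\delta_t^f\Big|,\qquad\hat f\in\arg\min_{f\in\mathcal F}\mathcal E(f).$$
Only one-step importance ratios appear. Using the same episodes, we output
$$\hat J=\hat f(s_0),\qquad\widehat{\nabla J}=\hat{\mathbb E}\sum_t\psi_t\,\delta_t^{\hat f}.$$
The procedure has no tuning parameter and does not use $d$. We measure misspecification by
$$\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\mathbb E_\pi\sum_t|\Delta(f-V)_t|,$$
which is zero when $V\in\mathcal F$.

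**Theorem 6 (Main result).** *Let $\beta\in(0,1)$, $L=\log(3dn|\mathcal F|/\beta)$ and $n\ge L$. Put $\varepsilon_n=\sqrt{L/n}+\varepsilon_{\mathcal F}/\beta$. Each of the following holds with probability at least $1-\beta$.*

*(a) For OPE under (1),*
$$|\hat J-J(\pi')|\le Ce^{45d\kappa}\,\varepsilon_n.$$

*(b) For PG, in any parameter dimension,*
$$\|\widehat{\nabla J}-\nabla J(\pi_\theta)\|\le CGd\,\varepsilon_n.$$

**Remark.** Under realizability, any target with $\kappa=O(1/d)$ can be evaluated at the on-policy rate $n^{-1/2}$, up to the factor $\sqrt L$. By Proposition 1, the corresponding radius for DR can be as small as $O(H^{-1/2})$.

### 5.2 Error Analysis

A wrong candidate may vary by order $H$ on rare episodes, so its test statistics need not concentrate at a horizon-free rate. We therefore prove two-sided concentration only for the true temporal-difference errors. For wrong candidates we use one-sided inequalities that hold on the observed sample.

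The tool for the latter is the following form of Freedman's inequality, proved in Appendix A. Let $\lambda>0$, and let $X_t\le1/\lambda$ be a fixed bounded function of $(s_t,a_t,r_t,s_{t+1})$. With probability at least $1-e^{-\iota}$,
$$\hat{\mathbb E}\sum_tX_t\le\hat{\mathbb E}\sum_t\mathbb E[X_t+\lambda X_t^2\mid s_t]+\frac{\iota}{\lambda n}.\tag{7}$$

Let $f^\circ$ attain $\varepsilon_{\mathcal F}$.

**Lemma 7.** *With probability at least $1-\beta/4$,*
$$\max_{g\in\mathcal F}\sup_y\Big|\hat{\mathbb E}\sum_t\sigma_y(f^\circ_t-g_t)\rho_t\delta_t^V\Big|\le Ce^{11d\kappa}\sqrt{L/n}.$$

The proof is in Appendix B. By Markov's inequality, with probability at least $1-\beta/4$,
$$\hat A:=\hat{\mathbb E}\sum_t|\Delta(f^\circ-V)_t|\le4\varepsilon_{\mathcal F}/\beta.$$
On these two events, $\mathcal E(\hat f)\le\mathcal E(f^\circ)\le Ce^{11d\kappa}\varepsilon_n$. Define
$$\hat D(u)=\sup_y\Big|\hat{\mathbb E}\sum_t\sigma_y(u_t)\rho_t\Delta u_t\Big|.$$
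On a finite state space, each threshold sign of $u$ is the negative of a threshold sign of $-u$. Thus $\hat f$ and $f^\circ$ face the same tests against each other, up to sign. Subtracting their statistics cancels the rewards and gives
$$\hat D\big(\pm(\hat f-f^\circ)\big)\le\mathcal E(\hat f)+\mathcal E(f^\circ)\le Ce^{11d\kappa}\varepsilon_n.\tag{8}$$

**Proof of Theorem 6(b).** Here $\kappa=0$ and $\rho_t=1$. Fix $f\in\mathcal F$ and let $u=f-f^\circ$, so that $|\Delta u_t|\le2$. With $B$ from Lemma 3, set
$$X_t=|\Delta u_t|-2B(u_t,u_{t+1}).$$
By (3), $\mathbb E[X_t|s_t]\le-\mathbb E[|\Delta u_t|\mid s_t]$. Also $|X_t|\le7|\Delta u_t|$, so $X_t^2\le98|\Delta u_t|$. With $\lambda=1/98$, every conditional expectation in (7) is nonpositive.

Combine (7) with the sample average of (5) and take a union bound. With probability at least $1-\beta/4$, for all $f\in\mathcal F$,
$$\hat{\mathbb E}\sum_t|\Delta u_t|\le2(6d+3)\hat D(u)+CL/n.$$
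For $f=\hat f$, the right side is at most $Cd\varepsilon_n$ by (8). Hence
$$\Big\|\widehat{\nabla J}-\hat{\mathbb E}\sum_t\psi_t\delta^V_t\Big\|\le G(Cd\varepsilon_n+\hat A)\le CGd\varepsilon_n.$$

The vector $\sum_t\psi_t\delta_t^V$ has mean $\nabla J$. By Theorem 4 and Fact A.2, its norm has $k$-th moment at most $k!(20dG)^k$. By Fact A.3, its sample mean is within $CGd\sqrt{L/n}$ of $\nabla J$ with probability at least $1-\beta/4$. ∎

For OPE we need a potential that also absorbs the change of policy. We construct it for a small change and then compose.

**Lemma 8 (Jensen's inequality across policies).** *Assume (1) and let $K=e^{21d\kappa}$. For every $u:\mathcal S\cup\{\bot\}\to\mathbb R$ there is a convex $\Phi:\mathbb R\to\mathbb R$, with slopes in $[1,K]$, such that for all $s$,*
$$\Phi\big(\mathbb E_{\pi'}[u(s')\mid s]\big)\le\mathbb E_\pi[\Phi(u(s'))\mid s].$$

*Proof.* If $\kappa=0$, take the identity. Otherwise, first fix $0<\alpha<1/(10d)$. With $\Psi$ from Lemma 3, set
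$$b=\frac{\alpha}{1-10d\alpha},\qquad\phi(x)=x+b\big(\Psi(x)+(3d+2)x\big).$$
This function is convex, with slopes in $[1,(1-10d\alpha)^{-1}]$.

Let $p,p'\in\mathcal P$ satisfy $|p'-p|\le\alpha p$ entrywise. Put $x=\mathbb E_pY$ and $\eta=\mathbb E_p|Y-x|$. Then $\mathbb E_{p'}Y\le x+\alpha\eta$. Since $x$ is the mean of $Y$ under $p$, (3) and (4) give $\eta\le\mathbb E_p\Psi(Y)-\Psi(x)$. Consequently,
$$\phi(\mathbb E_{p'}Y)\le\phi(x)+b\eta\le\mathbb E_p\phi(Y).\tag{9}$$
The function $\phi$ does not depend on the pair $p,p'$.

Now let $p_{j,s}$ be the next-state law at $s$ under the policy $\pi^{(1-j/N)}$ of (6). Consecutive laws satisfy $|p_{j,s}-p_{j+1,s}|\le\alpha p_{j+1,s}$ with $\alpha=e^{2\kappa/N}-1$. Start from the identity $\Phi_0$. Given $\Phi_j$, construct $\phi$ for the function $\Phi_j\circ u$, and set $\Phi_{j+1}=\phi\circ\Phi_j$. Since $\phi$ is increasing, (9) gives by induction
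$$\Phi_j(\mathbb E_{p_{0,s}}u)\le\mathbb E_{p_{j,s}}\Phi_j(u)\qquad\text{for all }s.$$
The function $\Phi_N$ is convex, and its slopes lie in $[1,(1-10d\alpha)^{-N}]$. The upper endpoint tends to $e^{20d\kappa}<K$, so $\Phi=\Phi_N$ works for large $N$. ∎

**Proof of Theorem 6(a).** Fix $u=\pm(f-f^\circ)$ with $f\in\mathcal F$. Let $\chi(x)=x+x^2/4$ and apply Lemma 8 to $\chi\circ u$. With $\Phi'$ denoting the right derivative, define
$$\Gamma=\Phi\circ\chi,\qquad w(x)=\Phi'(\chi(x))\chi'(x).$$
On $[-1,1]$, the function $w$ is nondecreasing. Both $w$ and the slopes of $\Gamma$ lie in $[1/2,3K/2]$ there. Lemma 8 and the convexity of $\Phi$ give
$$\begin{aligned}
\mathbb E_\pi[\Gamma(u_{t+1})\mid s_t]-\Gamma(u_t)
&\ge\Phi'(\chi(u_t))\,\mathbb E_{\pi'}\big[\chi'(u_t)\Delta u_t+\tfrac14(\Delta u_t)^2\mid s_t\big]\\
&\ge\mathbb E_\pi\big[w(u_t)\rho_t\Delta u_t+\tfrac14e^{-\kappa}(\Delta u_t)^2\mid s_t\big].
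\end{aligned}$$

Set $X_t=w(u_t)\rho_t\Delta u_t-\Gamma(u_{t+1})+\Gamma(u_t)$. Then
$$\mathbb E[X_t|s_t]\le-\tfrac14e^{-\kappa}\,\mathbb E[(\Delta u_t)^2|s_t],\qquad|X_t|\le3Ke^\kappa|\Delta u_t|.$$
With $\lambda=1/(36K^2e^{3\kappa})$, every conditional expectation in (7) is again nonpositive. The terms in $\Gamma$ telescope. Hence, with probability at least $1-\beta/4$, all $2|\mathcal F|$ choices of $u$ satisfy
$$\Gamma(u_0)-\Gamma(0)\le\Big|\hat{\mathbb E}\sum_tw(u_t)\rho_t\Delta u_t\Big|+CK^2e^{3\kappa}L/n.$$

On the finite range of $u$, the function $w$ is a nonnegative combination of indicators $\mathbf 1\{x>y\}=(\sigma_y(x)+\sigma_{-2}(x))/2$, with total weight at most $3K/2$. The first term on the right is therefore at most $\frac32K\hat D(u)$. If $u_0>0$, the left side is at least $u_0/2$. Using both signs of $\hat f-f^\circ$ and (8), we obtain
$$|\hat f(s_0)-f^\circ(s_0)|\le Ce^{32d\kappa}\varepsilon_n+Ce^{45d\kappa}L/n.$$
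Finally, $|f^\circ(s_0)-V(s_0)|\le\hat A$ by telescoping, and $L/n\le\varepsilon_n$. ∎

### 5.3 Lower Bounds

Our estimators are biased, so we compare them with lower bounds for arbitrary estimators.

**Theorem 9.** *Let $d\ge7$, $n\ge1$ and $\kappa\ge0$. In each case below there are two MDPs of rank at most $d$ and total reward at most 1. Every estimator has at least the stated error on one of them, with probability at least $1/4$.*

*(a) OPE under (1), with a realizable class of size two: error $c\min\{1,e^{d\kappa/10}/\sqrt n\}$.*

*(b) PG with $G=1$ and with $V$ known exactly: error $cd/\sqrt n$.*

The instances in (b) have $H=\Theta(d^2)$. Without a restriction on the rank, even the exact value function therefore leaves a squared error of order $H/n$. The next result shows that the critic class and the two-sided condition (1) cannot be dropped either.

**Proposition 10.** *Let $m\ge2$ be an integer. In each setting below there is a family of MDPs with horizon at most $m+2$ on which every estimator using $n\le m/36$ episodes has error at least $1/8$, with probability at least $1/4$, in the worst case.*

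*(a) Rank at most 5 and no critic class, for PG with $G=1$ or for OPE with $\kappa=\log2$.*

*(b) Rank 2 and a realizable class of size two, for OPE with only the one-sided bound $\pi'\le2\pi$.*

Both results are proved in Appendix C.

### 5.4 Further Consequences

Theorem 4 also bounds the curvature of the return. Finding a stationary policy is therefore horizon-free as well.

**Corollary 11.** *Suppose that for every $\theta$ in a Euclidean space, $V^{\pi_\theta}\le1$, $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|_{\rm op}\le G^2$. Then*
$$\|\nabla^2J(\pi_\theta)\|_{\rm op}\le200d^2G^2J(\pi_\theta).$$
*Suppose also that for each $\theta$ we have a class of at most $N$ critics containing $V^{\pi_\theta}$. For $\epsilon\le dG$, gradient ascent with $\widehat{\nabla J}$ finds a point with $\|\nabla J\|\le\epsilon$, with probability $1-\beta$, from $\tilde O((dG/\epsilon)^4)$ episodes. The hidden logarithms involve only $d,G,N,1/\epsilon$ and $1/\beta$.*

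For PG, low rank can be replaced by bounded transition densities at the cost of a logarithm of the horizon. This covers noisy dynamics of full rank.

**Proposition 12.** *Replace Assumption A by $\sum_{s'}\max_{s,a}P(s'|s,a)\le d_0$. Then Theorem 6(b) holds for the same estimator, with $d$ replaced by $Cd_0\log(2nH/\beta)$.*

The proofs are in Appendix D.

### 5.5 Practical Considerations

For each pair $f,g$, the supremum over $y$ is computed by sorting the observed transitions and taking prefix sums. With $M$ transitions in total, selection takes $O(|\mathcal F|^2M\log M)$ operations. It thus suits a list of trained critics, or the value functions of several candidate simulators. Only one candidate has to be accurate, and no estimate of $\nabla_\theta Q^{\pi_\theta}$ is needed.

An infinite class containing $V$ can be replaced by a sup-norm $\eta$-cover, for which $\varepsilon_{\mathcal F}\le2H\eta$. The horizon then enters only through the logarithm of the covering number.

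Time-homogeneity matters. Encoding a clock in the state, as Huang and Jiang do for fixed-horizon problems, can multiply the rank by the horizon. Our results give no improvement in that representation.

## 6 Conclusion

In a rank-$d$ MDP, the variation of any function along an episode is controlled by $d$ times its drift against threshold tests. This inequality yields coverage, smoothness, and estimators for OPE and PG whose errors do not depend on the horizon. The rates $e^{\Theta(d\kappa)}/n$ and $d^2/n$ are optimal up to the logarithmic factor $L$ and the constant in the exponent. It remains open whether $d^2$ and $\log|\mathcal F|$ must appear as a product.

## Appendix A. Standard Concentration Tools

**Fact A.1 (Freedman).** *Inequality (7) holds.*

*Proof.* Concatenate the episodes. Since $e^x\le1+x+x^2$ for $x\le1$, the running product of
$$\exp\big(\lambda X_t-\mathbb E[\lambda X_t+\lambda^2X_t^2\mid s_t]\big)$$
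is a nonnegative supermartingale. Apply Markov's inequality at the end of episode $n$. ∎

**Fact A.2 (Khasminskii).** *Let $X_t\in[0,b]$ be a fixed function of the transition, and let $U=\sum_tX_t$. Suppose $\mathbb E_sU\le b$ for every $s$. Then $\mathbb EU^k\le k!(2b)^{k-1}\mathbb EU$. Moreover, with probability at least $1-e^{-\iota}$,*
$$\hat{\mathbb E}U\le2\mathbb EU+4b\iota/n.$$

*Proof.* We have $U^k\le k!\sum_{t_1\le\dots\le t_k}X_{t_1}\cdots X_{t_k}$. Given the history through transition $t_{k-1}$, the sum over $t_k$ has expectation at most $2b$. Induction gives the moment bound. Summing the exponential series gives $\mathbb Ee^{U/(4b)}\le1+\mathbb EU/(2b)$, and Chernoff's bound finishes the proof. ∎

**Fact A.3 (Vector Bernstein inequality; Pinelis, 1994, Theorem 3.3).** *If i.i.d. random vectors in a Euclidean space satisfy $\mathbb E\|\zeta\|^k\le k!b^k$ for all $k\ge2$, then with probability at least $1-2e^{-\iota}$,*
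$$\|\hat{\mathbb E}\zeta-\mathbb E\zeta\|\le Cb\big(\sqrt{\iota/n}+\iota/n\big).$$

## Appendix B. Proof of Lemma 7

A union bound over all observed thresholds would introduce the episode length. We use a deterministic grid of $O(d^2n)$ thresholds instead.

**Moments.** Let $\xi_t=e^{-11d\kappa}\rho_t\delta^V_t$. Under $\pi$, we have $\mathbb E[\xi_t|s_t]=0$ and $|\xi_t|\le2$.

Under $\pi'$, from any start state, $\mathbb E\sum_t(\delta_t^V)^2$ is the variance of the return. This is at most 4 by Fact A.2 with $X_t=r_t$ and $b=1$. Also $\mathbb E\sum_t|\delta^V_t|\le10d$ under $\pi'$, by Theorem 4. Theorem 5 and $\rho_t\le e^\kappa$ transfer these bounds to $\pi$:
$$\mathbb E_s\sum_t\xi_t^2\le4,\qquad\mathbb E_s\sum_t|\xi_t|\le10d\qquad\text{for every }s.\tag{10}$$

Take $\iota=C_0L$ for a sufficiently large absolute constant $C_0$. Fact A.2 with $b=4$ gives, except with probability $e^{-\iota}$,
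$$\hat{\mathbb E}\sum_t\mathbb E[\xi_t^2|s_t]\le8+16\iota/n\le C.\tag{11}$$

**A dominating measure.** Among the rows of $P$, choose a basis of the row space with maximal volume, known as a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. The sum $q$ of the chosen rows therefore dominates every row, and has mass at most $d$.

**The grid.** Fix $u=f^\circ-g$. For $W\subset\mathbb R$, define
$$U_W=\sum_t|\xi_t|\mathbf 1\{u_t\in W\},\qquad\nu(W)=\mathbb E_{s_0}U_W+\sum_{s\in\mathcal S}q(s)\,\mathbb E_sU_W.$$
By (10), $\nu$ is a measure of mass at most $20d^2$. Its quantiles give points $y_1<\dots<y_N$, with $N\le20d^2n$, such that each open gap $W_j=(y_j,y_{j+1})$ has $\nu(W_j)\le1/n$. Here $y_0=-\infty$ and $y_{N+1}=\infty$.

For each gap, $\mathbb E_{s_0}U_{W_j}\le1/n$. From any start state, the first step contributes at most 2, and domination by $q$ bounds the expected remainder by $1/n$. Fact A.2 with $b=3$ then gives, except with probability $e^{-\iota}$,
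$$\hat{\mathbb E}U_{W_j}\le(2+12\iota)/n.\tag{12}$$

**Combining the bounds.** Apply (7) to $\pm\sigma_{y_j}(u_t)\xi_t$ with $\lambda=\frac12\sqrt{L/n}$. Together with (11), this gives
$$\Big|\hat{\mathbb E}\sum_t\sigma_{y_j}(u_t)\xi_t\Big|\le C\sqrt{L/n}.$$
For $y_j\le y<y_{j+1}$, the signs $\sigma_y$ and $\sigma_{y_j}$ differ only on $W_j$. By (12), replacing $y_j$ with $y$ changes the statistic by at most $CL/n$.

Over all $g\in\mathcal F$ we have used $O(d^2n|\mathcal F|)$ events, each failing with probability at most $e^{-\iota}$. For $C_0$ large enough, the total failure probability is at most $\beta/4$. ∎

## Appendix C. Proofs of the Lower Bounds

We use Le Cam's two-point bound. If two data distributions are within total variation $1/2$ and their targets differ by $2\epsilon$, every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of them. By Pinsker's inequality, KL divergence at most $1/2$ suffices. For $\eta\le1/4$, the KL divergence between Bernoulli$(1/2+\eta)$ and Bernoulli$(1/2-\eta)$ is at most $22\eta^2$. Unspecified rewards are zero.

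**Proof of Theorem 9(a).** Let $k=\lfloor(d-2)/2\rfloor\ge d/5$. The states are $-k,\dots,k$, and the start state is 0. In the interior, action $a=\pm1$ adds $a$ to the state. Both endpoints lead to $\bot$. The rank is at most $2k+2\le d$. The reward at $k$ is Bernoulli$(1/2\pm\eta)$ in the two MDPs, and $\mathcal F$ consists of the two value functions.

Let $\pi(+1)=1/(1+e^\kappa)$ and $\pi'(+1)=e^\kappa/(1+e^\kappa)$ in every state. By the gambler's ruin formula, $\pi$ reaches $k$ with probability $p=1/(1+e^{k\kappa})$, and $\pi'$ does so with probability $1-p\ge1/2$. The two target values differ by at least $\eta$, while the data have KL divergence at most $22np\eta^2$. Take $\eta=\min\{1/4,1/(7\sqrt{np})\}$. ∎

The occupancy ratio at state $k$ is $e^{k\kappa}$, so the exponent in Theorem 5 is also tight up to a constant.

**Proof of Theorem 9(b).** Let $k=\lfloor(d-3)/4\rfloor\ge d/10$. Take two copies of the preceding chain, with deterministic reward 1 at $k$. Action $a$ adds $a$ in the first copy and $-a$ in the second. A new start state enters the center of the first copy with probability $1/2\pm\eta$, and the center of the second otherwise. There are at most $4k+3\le d$ nonzero columns.

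Use $\pi_\theta(a|s)=(1+a\theta)/2$ at $\theta=0$. In both MDPs, $V(i)=(i+k)/(2k)$ in each copy, and $V=1/2$ at the start. The walk makes $k^2$ moves in expectation, so (2) gives gradient $k/2$ in the first copy and $-k/2$ in the second. The two MDPs thus have gradients $\pm\eta k$. Their data have KL divergence at most $22n\eta^2$. Take $\eta=1/(7\sqrt n)$. ∎

**Proof of Proposition 10(a).** There are $2N$ ordinary states, half labeled $+1$ and half labeled $-1$. The labeling and a sign $\omega$ are unknown. The start state moves to a uniform ordinary state. From an ordinary state with label $b$, action $a=\pm1$ leads:

- with probability $1/m$, to a final state that pays $(1+b)/2$ and terminates;
- with probability $1/m$, to a uniform state with label $\omega a$ (an *overwrite*);
- otherwise, to a uniform state with label $b$.

The rows are combinations of two uniform distributions and three point masses, so the rank is at most 5. Use the same policy family, with data from $\pi_0$. An overwrite precedes the exit with probability $1/2$, and hence $J(\pi_\theta)=1/2+\omega\theta/4$. The gradient is $\omega/4$, and $J(\pi_{1/2})=1/2+\omega/8$.

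First hide the identities of the ordinary states. Condition on there being $j$ transitions between ordinary states, taken with actions $a_1,\dots,a_j$. Each is independently an overwrite with probability $v=1/(m-1)$. The final label therefore has mean $\omega x$, where
$$x=\sum_{i=1}^jv(1-v)^{j-i}a_i,\qquad\mathbb Ex^2\le v\le2/m.$$
For one episode, the Hellinger affinity between $\omega=1$ and $\omega=-1$ is $\mathbb E\sqrt{1-x^2}\ge1-2/m$. For $n$ episodes, the total variation is thus at most $\sqrt{4n/m}\le1/3$.

Now draw the balanced labeling uniformly at random, and let $M$ be the total number of visits to ordinary states. Condition on the reduced data and on the labels of these visits. The visited identities then have a law invariant under permutations of the ordinary states, and they are distinct except with probability at most $M^2/N$. Up to that error, they can be simulated from the reduced data without knowing $\omega$. Since $\mathbb EM^2$ is finite and independent of $N$, the full data have total variation at most $1/2$ for large $N$. Apply the two-point bound to these two mixtures. ∎

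**Proof of Proposition 10(b).** The states are $1,\dots,m$, and the start state is 1. Action *stop* terminates. Action *wait* terminates with probability $1/m$ and otherwise moves to a uniform state. The rank is 2. Stopping at state $m$ pays 1 in one MDP and 0 in the other.

Let $\pi$ be uniform, and let $\pi'$ stop exactly at state $m$. The target reaches $m$ with probability $(m-1)/(2m-1)\ge1/3$. A behavior episode visits $m$ with probability at most $\sum_{t\ge1}2^{-t}/m=1/m$. The data therefore have total variation at most $n/m$, while the target values differ by at least $1/3$. ∎

## Appendix D. Proofs for Section 5.4

**Proof of Corollary 11.** Restrict $\theta$ to a line with unit direction. Denote derivatives along it by dots, and let $\psi_t$ be the directional score. Differentiating the Bellman equation once and twice gives
$$\mathbb E[\Delta\dot V_t|s_t]=-\mathbb E[\psi_t\delta_t^V|s_t],\qquad\ddot J=\mathbb E\sum_t\big[(\psi_t^2+\dot\psi_t)\delta^V_t+2\psi_t\Delta\dot V_t\big].$$
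By the first identity, the supremum in Theorem 4 for $u=\dot V$ is at most $10dGJ$. Thus $\mathbb E\sum_t|\Delta\dot V_t|\le90d^2GJ$, and
$$|\ddot J|\le(20d+180d^2)G^2J\le200d^2G^2J.$$

At each iterate, estimate the gradient to accuracy $\epsilon/4$ from $\tilde O(d^2G^2/\epsilon^2)$ fresh episodes. Stop if $\|\widehat{\nabla J}\|\le3\epsilon/4$, in which case $\|\nabla J\|\le\epsilon$. Otherwise take a gradient step with step size $\eta=1/(200d^2G^2)$, which increases $J$ by at least $3\eta\epsilon^2/32$. Since $J\in[0,1]$, there are $O(d^2G^2/\epsilon^2)$ iterations. A union bound over them completes the proof. ∎

**Proof of Proposition 12.** Let $q(s')=\max_{s,a}P(s'|s,a)$ and $\tau=\beta/(nH)$. We prove an approximate version of Lemma 2 for functions $u$ with values in $[-1,1]$.

Choose a set $Z_0$ of at most $2d_0+2$ points, including $\pm1$, such that each open gap has mass at most $1/2$ under the image of $q$ by $u$. Then $\mathbb E_p|Y-m|\ge\frac12\operatorname{dist}(m,Z_0)$. Enlarge this set to
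$$Z=Z_0+\{0,\pm2^{-i}:0\le i\le\lceil\log_2(1/\tau)\rceil\}.$$
For $|m|\le1$, we have $\operatorname{dist}(m,Z)\le\max\{\tau,\frac12\operatorname{dist}(m,Z_0)\}$. For $|m|>1$, we have $\mathbb E_p|Y-m|\ge|m|-1\ge\operatorname{dist}(m,Z)$. Thus
$$\mathbb E_p|Y-m|\ge\operatorname{dist}(m,Z)-\tau,\qquad|Z|\le d_1:=Cd_0\log(2nH/\beta).$$

Lemma 3 now holds with $d_1$ in place of $d$, and with $2\tau$ added to the right side of (3). The proof of Theorem 4 gives
$$\mathbb E_s\sum_t|\delta^V_t|\le10d_1+2\tau H\le12d_1.$$
When $\kappa=0$, Appendix B uses the rank only through this bound and the dominating measure $q$. Lemma 7 and the final application of Fact A.3 therefore hold with $d_1$.

In the remaining step of the proof of Theorem 6(b), each conditional expectation in (7) is now at most $4\tau$. This adds $4\tau\hat{\mathbb E}[T+1]$ to the bound on the empirical variation. By Markov's inequality, the added term is at most $C/n$ except with probability $\beta/4$. Rescaling $\beta$ by a constant completes the proof. ∎
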